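# Regularization of nonconcave mean-field control by a single controlled common noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time q-learning for mean-field control (MFC) is formulated through derivatives of the optimal value function. Without concavity, this function is in general not differentiable. We prove that controlled common noise removes the obstruction. If the actions can vary the exposure to the common noise in every direction of the state space, then the value function is $C^{1,1}$ on the whole Wasserstein space. No concavity, ellipticity, short horizon or high temperature is required, and one scalar Brownian motion of arbitrarily small intensity suffices in any dimension. The estimate holds in $\mathcal W_\infty$ for bounded actions and in $\mathcal W_2$ for Gaussian ones. For bounded coefficients, we deduce a pathwise martingale condition and show that all optimal policies select the drift by the same continuous Gibbs feedback. For constant coefficients with controllable drift, our condition is also necessary. Examples show that the dependence on the noise intensity is sharp, that $C^2$ regularity fails, that $\mathcal W_\infty$ cannot be replaced by $\mathcal W_2$, and that an optimal policy need not exist despite the entropy regularization.

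## 1 Introduction

In an MFC problem, a social planner steers a large population so as to maximize its aggregate reward. When the model is unknown, the planner may use the entropy-regularized formulation of Wang, Zariphopoulou and Zhou [21] and the q-learning theory of Jia and Zhou [14], which Wei and Yu [22] carried over to MFC. Ren, Wei, Yu and Zhou [18, 19] treat the case where the action also enters the volatility $\sigma_o$ of the common noise. Their integrated q-function (Iq-function), evaluated at a test policy $h$, contains the term

$$
\frac12\iint \operatorname{Tr}\Big(\sigma_{o,h}(t,x,\mu)\,\sigma_{o,h}(t,x',\mu)^{\top}\,\partial^2_\mu J(t,\mu)(x,x')\Big)\mu(dx)\mu(dx'),
\tag{1.1}
$$

which is quadratic in $h$. Under a concavity condition, they identify the optimal policy as a two-layer Gibbs fixed point and base their algorithms on it. The optimal value function $J^*$ is presumed smooth throughout.

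Smoothness is available under monotonicity or convexity conditions [4, 13]. For general rewards, $J^*$ has shocks, at which different optimal strategies prescribe different marginal values to the same agent [3]. In the uniformly elliptic problem with drift control, smoothness survives on an open dense set [5].

It has therefore been asked whether a common noise can remove the shocks. Positive results use an infinite-dimensional forcing [8, 10], or a finite-dimensional structure such as finitely many states [1, 20], linear-quadratic data [12], or one action shared by all agents [2]. In major-minor games, a sufficiently large volatility also helps [9]. An additive finite-dimensional noise cannot work in general, because it has no effect on translation-invariant rewards.

Our starting point is that the term (1.1), which complicates policy improvement in [18, 19], is a source of regularity. The optimal Iq-function is nonpositive at *every* test policy. This bounds the Hessian of $J^*$ from above along every vector field of the form $x\mapsto\sigma_{o,h}(t,x,\mu)$. Since the planner may treat different agents differently, these fields can span the whole tangent space even when the noise is scalar. Our contributions are the following.

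(i) We prove a global $C^{1,1}$ estimate for $J^*$ with no concavity (Theorem 3.1). For bounded smooth coefficients, the only structural hypothesis is that the covariance matrix of $\sigma_o$ over the actions is uniformly nondegenerate. The estimate holds at all measures, including singular ones. For Gaussian actions there is also a semiconcavity bound whose constant involves neither the rewards nor the horizon (Corollary 3.6).

(ii) We derive consequences for q-learning without assuming any regularity of $J^*$. Every $\varepsilon$-optimal policy has the correct marginal value up to $O(\sqrt\varepsilon)$ (Corollary 3.5). For bounded coefficients, the martingale condition holds along every policy with an explicit martingale part. Moreover, the regret of a policy controls its relative entropy from a single Gibbs feedback for the drift (Theorem 4.1).

(iii) We determine the limits of the phenomenon. For constant coefficients with controllable drift, our hypothesis is necessary for differentiability (Theorem 5.1). The examples announced in the abstract are given in Propositions 6.1 and 6.2.

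The principle that a Bellman equation turns a one-sided Hessian bound into a two-sided one in the directions of the noise is due to Krylov [15, Chapter 4] and Lions [16]. Lions [17] extended it to Hilbert spaces; see also [7]. This is the closest earlier work, and we use that principle. The Hilbert space theorem asks for nondegeneracy in the Hilbert norm. For bounded actions, this hypothesis fails on the lifted space $L^2$, and Proposition 6.2 shows that its conclusion fails too. To our knowledge, it was not known that a controlled finite-dimensional common noise yields $C^{1,1}$ regularity for general nonconcave MFC.

Section 2 describes the model. Section 3 proves the regularity theorem, and Section 4 applies it to the martingale condition. Section 5 proves necessity, and Section 6 contains the examples.

**Notations.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random vector, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $p'$ for the conjugate exponent. Matrices and operators carry the Hilbert–Schmidt norm, and $e_j$ is the $j$-th coordinate vector. We denote the Wasserstein distances by $\mathcal W_p$, the L-derivative by $\partial_\mu$, and the mean of $\mu$ by $\bar\mu$. The constants $C,c>0$ may change from line to line.

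## 2 Setup and Preparations

### 2.1 Exploratory MFC with controlled common noise

The action space is a product $(\mathcal A,\lambda)=(\mathcal A_1\times\mathcal A_2,\lambda_1\otimes\lambda_2)$ of standard probability spaces. The coefficients $b,\sigma,\sigma_o,r$ are Borel functions of $(t,x,\mu,a)\in[0,T]\times\mathbb R^d\times\mathcal P_2(\mathbb R^d)\times\mathcal A$, with values in $\mathbb R^d$, $\mathbb R^{d\times d'}$, $\mathbb R^{d\times n}$ and $\mathbb R$ respectively. The volatilities depend on $a=(a_1,a_2)$ only through $a_2$. This is no restriction, since $\mathcal A_1$ may be a point.

The terminal reward is $\hat g(\mu)=\int g(x,\mu)\mu(dx)$, and we use the same symbol for its lift to $L^2$. The temperature is $\gamma>0$, and there is no discounting.

**Assumption 2.1.** There are a constant $L\ge1$ and a function $w:\mathcal A\to\mathbb R_+$ such that:

(i) $|r|\le L$ and $|b|^2+|\sigma|^2+|\sigma_o|^2\le w(a)^2$.

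(ii) Each $f\in\{b,\sigma,\sigma_o,r,g\}$ is $L$-Lipschitz in $t$ and differentiable in $(x,\mu)$. The derivatives $\partial_xf$ and $\partial_\mu f(\cdot)(x')$ are bounded by $L$ and $L$-Lipschitz in $(x,\mu,x')$, with the distance $\mathcal W_2$ in $\mu$.

(iii) $\int e^{\theta w^2}d\lambda<\infty$ for some $\theta>C_g/\gamma$, where $C_g$ is a constant satisfying
$$|\hat g(\xi+\zeta)-\hat g(\xi)-\langle D\hat g(\xi),\zeta\rangle|\le C_g\|\zeta\|_2^2 .$$

Condition (iii) is automatic when $w$ is bounded. For dynamics affine in $a$ and Gaussian $\lambda$, it says that the quadratic action cost dominates the curvature of the terminal reward. It never restricts the running reward or the horizon.

Let $\mathcal D$ be the set of probability densities $h$ with respect to $\lambda$ for which $\mathrm{KL}(h):=\int h\log h\,d\lambda$ is finite. Let $\bar h$ be the $a_2$-marginal of $h$, and put $f_h=\int fh\,d\lambda$. In particular, $f_1$ is the average of $f$ under $\lambda$. Define an operator from $L^2(\lambda_2;\mathbb R^{d'+n})$ to $\mathbb R^d$ by

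$$
\Sigma_h\varphi=\int \sqrt{\bar h}\;\big(\sigma,\ \sigma_o-\sigma_{o,h}\big)\,\varphi\,d\lambda_2 .
$$

Then $\Sigma_h\Sigma_h^*=(\sigma\sigma^\top+\sigma_o\sigma_o^\top)_h-\sigma_{o,h}\sigma_{o,h}^\top$, which is the idiosyncratic covariance in the relaxed formulation of [18, 19].

We work on the product of three probability spaces. The first is an atomless standard space $\mathcal I$ of agent labels. The second is the canonical space of a cylindrical Brownian motion $W$ on $L^2(\lambda_2;\mathbb R^{d'+n})$. The third is the canonical space of the $n$-dimensional common noise $B$, whose filtration is $\mathbb G=(\mathcal G_s)$. We write $\mathbb E^1$ for integration over the label and $W$, with $B$ frozen.

A *policy* from time $t$ is a $\mathcal D$-valued process $h$ with $\mathbb E\int_t^T\mathrm{KL}(h_s)ds<\infty$. It must be progressively measurable with respect to the label and the increments of $(W,B)$ after $t$. For $\xi\in L^2(\mathcal I;\mathbb R^d)$, the state is the unique solution of

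$$
dX_s=b_{h_s}[X_s]\,ds+\Sigma_{h_s}[X_s]\,dW_s+\sigma_{o,h_s}[X_s]\,dB_s,\qquad X_t=\xi .
\tag{2.1}
$$

Here $F[X_s]=F(s,X_s,\mu_s)$, and $\mu_s$ is the law of $X_s$ given $B$. We set

$$
J(t,\xi;h)=\mathbb E\Big[\int_t^T\big(r_{h_s}[X_s]-\gamma\,\mathrm{KL}(h_s)\big)ds+\hat g(\mu_T)\Big],\qquad V(t,\xi)=\sup_hJ(t,\xi;h).
$$

By Lemma 3.3 below, $V(t,\xi)=J^*(t,\mu)$ depends only on the law $\mu$ of $\xi$.

**Remark 2.2.** If $\lambda\propto e^{-c_0(a)/\gamma}da$, then $-\gamma\mathrm{KL}$ equals the Shannon entropy bonus of [18, 19] minus the action cost $c_0$, up to a constant. We maximize over history-dependent policies, whereas [18, 19] use Lipschitz feedbacks. Itô's formula identifies the two values when the HJB equation has a classical solution with an admissible maximizing feedback. We do not compare them otherwise.

The entropy inequality $\theta\int w^2h\,d\lambda\le \mathrm{KL}(h)+\log\int e^{\theta w^2}d\lambda$ gives

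$$
|b_h|^2+|\Sigma_h|^2+|\sigma_{o,h}|^2\le\int w^2h\,d\lambda\le C\big(1+\mathrm{KL}(h)\big).
\tag{2.2}
$$

Each $F\in\{b_h,\Sigma_h,\sigma_{o,h},r_h,g\}$ is Lipschitz in time. By differentiation along a segment, it also satisfies

$$
\begin{aligned}
|F[X]-F[X']|&\le C\big(|X-X'|+\mathbb E^1|X-X'|\big),\\
\big|F[X]+F[X']-2F[\tfrac{X+X'}2]\big|&\le C\big(|X-X'|^2+\mathbb E^1|X-X'|^2\big).
\end{aligned}
\tag{2.3}
$$

These constants do not depend on $h$.

### 2.2 Steerable common noise

**Assumption 2.3.** There are $p\in[2,\infty]$, $\kappa\in(0,1]$ and Borel maps $h^j=h^j(t,x,\mu,v)\in\mathcal D$, $1\le j\le n$, such that

$$
\sum_{j=1}^n\big(\sigma_{o,h^j}-\sigma_{o,1}\big)(t,x,\mu)\,e_j=\kappa v .
\tag{2.4}
$$

If $p<\infty$, this holds for all $v\in\mathbb R^d$, with $\mathrm{KL}(h^j)\le L(1+|v|^p)$. If $p=\infty$, it holds for $|v|\le1$, with $\mathrm{KL}(h^j)\le L$.

We then call the common noise *steerable*. There are two basic cases.

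*Bounded exposures.* Suppose that $|\sigma_o-\sigma_{o,1}|\le\bar\varrho$ and

$$
\operatorname{cov}_\lambda(\sigma_o):=\int(\sigma_o-\sigma_{o,1})(\sigma_o-\sigma_{o,1})^\top d\lambda\succeq\varrho^2I_d,\qquad \varrho>0 .
\tag{2.5}
$$

Assumption 2.3 then holds with $p=\infty$ and $\kappa=\min(1,\varrho^2/\bar\varrho)$. Indeed, take

$$
h^j=1+\kappa\,v^\top\operatorname{cov}_\lambda(\sigma_o)^{-1}(\sigma_o-\sigma_{o,1})e_j\in[0,2].
$$

For instance, $\sigma_o(a_2)=\epsilon(a_2,a_2^2,\dots,a_2^d)^\top$ with $\lambda_2$ uniform on $[0,1]$ satisfies (2.5) for every $\epsilon>0$. Here both the action and the noise are scalar.

*Gaussian exposures.* Let $n=1$, $\lambda_2=\mathcal N(0,I_k)$ and $\sigma_o=\sigma_o^0(t,x,\mu)+F_oa_2$, with $F_oF_o^\top\succeq\kappa^2I_d$. Assumption 2.3 holds with $p=2$: translate $\lambda_2$ by $\kappa F_o^\top(F_oF_o^\top)^{-1}v$.

## 3 Regularity of the Optimal Value Function

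Assumption 2.1 is in force throughout. In this section, constants depend only on $T$, $\gamma$, the dimensions and the quantities in that assumption. In particular, they do not depend on $\kappa$.

**Theorem 3.1.** *Under Assumption 2.3, $J^*(t,\cdot)$ is L-differentiable at every $\mu\in\mathcal P_2(\mathbb R^d)$, for every $t\in[0,T]$. For $\xi\sim\mu$ and $\xi'\sim\mu'$, let $P=\partial_\mu J^*(t,\mu)(\xi)$ and $P'=\partial_\mu J^*(t',\mu')(\xi')$. Then $|P|\le C$ and*

$$
-C\|\zeta\|_2^2\le V(t,\xi+\zeta)-V(t,\xi)-\langle P,\zeta\rangle\le C\kappa^{-2}\|\zeta\|_p^2,
\tag{3.1}
$$

$$
\|P-P'\|_{p'}\le C\kappa^{-2}\|\xi-\xi'\|_p+C\kappa^{-1}|t-t'|^{1/2},
\tag{3.2}
$$

$$
\|P-P'\|_2\le C\kappa^{-2/3}\big(\|\xi-\xi'\|_2^{1/3}+|t-t'|^{1/4}\big).
\tag{3.3}
$$

The next two lemmas follow classical lines and do not use steerability. We include their proofs because the precise norms matter.

**Lemma 3.2.** *For every policy $h$,*

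$$
\begin{aligned}
|J(t,\xi+\zeta;h)-J(t,\xi;h)|&\le C\|\zeta\|_1,\\
|J(t,\xi+\zeta;h)+J(t,\xi-\zeta;h)-2J(t,\xi;h)|&\le C\|\zeta\|_2^2 .
\end{aligned}
\tag{3.4}
$$

*The function $V$ is finite and satisfies*
$$|V(t,\xi)-V(t',\xi')|\le C\big(|t-t'|+\|\xi-\xi'\|_1\big).$$
*Moreover, $V(t,\cdot)+C_0\|\cdot\|_2^2$ is convex for some constant $C_0$.*

*Proof.* Let $Y$ be a square-integrable Itô process whose drift and diffusion coefficients are bounded by $C(|Y|+\mathbb E^1|Y|)+\rho$. For $k=1,2$ we have

$$
\mathbb E\sup_s|Y_s|^k\le C\,\mathbb E|Y_t|^k+C\,\mathbb E\Big(\int_t^T\rho_s^2\,ds\Big)^{k/2}.
\tag{3.5}
$$

To see this, apply the Burkholder–Davis–Gundy inequality on an interval of length $\delta$. It produces the extra term $C\delta^{k/2}\,\mathbb E\sup|Y|^k$, which is absorbed for small $\delta$. Then iterate.

Let $X^\pm$ and $X$ start from $\xi\pm\zeta$ and $\xi$ under the same policy. By (2.3) and (3.5),
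$$\mathbb E\sup|X^\pm-X|^k\le C\|\zeta\|_k^k,\qquad k=1,2 .$$
Next apply (3.5) with $k=1$ to $Y=X^++X^--2X$, with $\rho=C(|X^+-X^-|^2+\mathbb E^1|X^+-X^-|^2)$. This gives $\mathbb E\sup|Y|\le C\|\zeta\|_2^2$. The entropy cost does not depend on the initial state, so (2.3) for $r_h$ and $g$ yields (3.4).

We turn to the time variable. Expanding $\hat g$ at $X_{T-\delta}$ and using (2.2), we get

$$
\big|\mathbb E[\hat g(\mu_T)-\hat g(\mu_{T-\delta})]\big|\le\mathbb E\int_{T-\delta}^T\!\int\big(Cw+(1+\delta)C_gw^2\big)h_s\,d\lambda\,ds .
$$

For $\delta$ below a fixed threshold, $Cw+(1+\delta)C_gw^2\le C'+\gamma\theta w^2$. The entropy inequality therefore gives

$$
\mathbb E\Big[\hat g(\mu_T)-\hat g(\mu_{T-\delta})+\int_{T-\delta}^T\big(r_{h_s}[X_s]-\gamma\mathrm{KL}(h_s)\big)ds\Big]\le C\delta .
\tag{3.6}
$$

The left side is at least $-C\delta$ when $h=1$ on $[T-\delta,T]$.

Shifting time and the noises by $\delta$ identifies policies on $[t,T-\delta]$ with policies on $[t+\delta,T]$. The shift changes the coefficients by at most $C\delta$. By (3.5), it changes the expected reward by at most $C\delta$, when $\hat g$ is collected at the respective final times. Together with (3.6) and its lower bound, this shows
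$$V(t+\delta,\xi)-C\delta\le V(t,\xi)\le V(t+\delta,\xi)+C\delta .$$
Since $V(T,\cdot)=\hat g$, the function $V$ is finite and Lipschitz in time. The other claims follow by taking suprema in (3.4). ∎

For fixed $B$, the variable $X_s$ is an initial condition on the enlarged label space $\mathcal I'$, whose points consist of a label and a path of $W$ up to time $s$.

**Lemma 3.3.** *The value $V(t,\xi)$ depends only on $t$ and the law of $\xi$, and not on the label space. For every policy and every $s\in[t,T]$,*

$$
V(t,\xi)\ge\mathbb E\Big[\int_t^s\big(r_{h_u}[X_u]-\gamma\mathrm{KL}(h_u)\big)du+V(s,X_s)\Big].
\tag{3.7}
$$

*Proof.* Let $\xi$ and $\xi'$ have the same law on two atomless standard spaces. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$, and match their preimages by measure-preserving isomorphisms. We obtain an isomorphism $\tau$ with $|\xi'\circ\tau-\xi|\le\varepsilon$. It transports policies, so the two values differ by at most $C\varepsilon$.

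For (3.7), choose finitely many disjoint Borel subsets of $L^2(\mathcal I')$ of diameter at most $\varepsilon$, whose union contains $X_s$ with probability at least $1-\varepsilon$. In each set, pick a point and an $\varepsilon$-optimal policy from that point. Continue $h$ after time $s$ by the corresponding policy, and by the constant density $1$ outside the union. We have (3.4) and $|V(s,\cdot)-J(s,\cdot\,;1)|\le C$. Hence the new policy earns at least the right side of (3.7) minus $C\varepsilon$. ∎

Fix $(t,\xi)$ with $\xi\sim\mu$. A continuous convex function on $L^2$ has a subgradient at each point. Thus there is $P\in L^2$ such that

$$
\mathcal R(\zeta):=V(t,\xi+\zeta)-V(t,\xi)-\langle P,\zeta\rangle+C_0\|\zeta\|_2^2
$$

is convex and nonnegative. The $L^1$-Lipschitz bound on $V$ forces $|P|\le C$. The next proposition shows that each test policy bounds $\mathcal R$ in the direction of its exposure.

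**Proposition 3.4.** *Let $h:\mathcal I\to\mathcal D$ be measurable, with $\mathsf c:=1+\mathbb E\,\mathrm{KL}(h)<\infty$. Put $S=\sigma_{o,h}(t,\xi,\mu)$. Then*
$$\mathcal R(Sz)\le C\,\mathsf c\,|z|^2\qquad\text{for all }z\in\mathbb R^n .$$

*Proof.* Let $\delta=|z|^2>0$, and note that $\|S\|_2^2\le C\mathsf c$ by (2.2). If $\delta>T-t$, then $|V(t,\cdot)-\hat g|\le C\delta$. The smoothness of $\hat g$ gives $\mathcal R(Sz)+\mathcal R(-Sz)\le C\mathsf c\delta$, which suffices because $\mathcal R\ge0$.

Suppose now that $\delta\le T-t$, and use $h$ as a time-independent policy on $[t,t+\delta]$. Let $\Delta B$ and $\Delta W$ be the increments on this interval. Write

$$
X_{t+\delta}=Y+N+R,\qquad Y=\xi+S\,\Delta B,\qquad N=\Sigma_h(t,\xi,\mu)\,\Delta W .
$$

By (2.2), we have $\mathbb E^1|N|^2\le C\mathsf c\delta$ and $\mathbb E|X_u-\xi|^2\le C\mathsf c\delta$ on the interval. The remainder $R$ consists of the drift and of the errors made by freezing the volatilities. Hence (2.2) and (2.3) give $\mathbb E|R|^2\le C\mathsf c\delta^2$. By (3.7) and the Lipschitz bounds in Lemma 3.2,

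$$
V(t,\xi)\ge\mathbb E\,V(t,Y+N)-C\mathsf c\delta .
$$

For fixed $B$, the variables $Y+N$ and $Y-N$ have the same law. Law invariance and semiconvexity therefore allow us to discard the idiosyncratic noise:

$$
V(t,Y+N)=\tfrac12\big(V(t,Y+N)+V(t,Y-N)\big)\ge V(t,Y)-C_0\,\mathbb E^1|N|^2 .
$$

Since $\mathbb E\langle P,S\Delta B\rangle=0$, we conclude that $\mathbb E\,\mathcal R(S\Delta B)\le C\mathsf c\delta$.

The function $y\mapsto\mathcal R(Sy)$ is convex on $\mathbb R^n$. Its value at $z$ is thus at most its average over the ball of radius $\sqrt\delta$ about $z$. On that ball, the density of $\Delta B$ is at least $c\,\delta^{-n/2}$. As $\mathcal R\ge0$, we obtain
$$\mathcal R(Sz)\le C\,\mathbb E\,\mathcal R(S\Delta B)\le C\mathsf c\delta .\qquad∎$$

*Proof of Theorem 3.1.* Take $\zeta\in L^p\setminus\{0\}$ and put $v=\zeta/\|\zeta\|_p$. The test policies $h^j(t,\xi,\mu,v)$ satisfy $\mathsf c\le1+2L$. Let $S^j$ be their exposures, and let $S^0=\sigma_{o,1}(t,\xi,\mu)$. By (2.4),

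$$
\zeta=\frac1{2n}\sum_{j=1}^n\big(S^jz_j+S^0(-z_j)\big),\qquad z_j=\frac{2n\|\zeta\|_p}{\kappa}\,e_j .
$$

The convexity of $\mathcal R$ and Proposition 3.4 give $0\le\mathcal R(\zeta)\le C\kappa^{-2}\|\zeta\|_p^2$. This is (3.1) for the subgradient $P$.

We next show that $P$ is a Fréchet derivative in $L^2$. The remainder $\mathcal E(\zeta)=V(t,\xi+\zeta)-V(t,\xi)-\langle P,\zeta\rangle$ is Lipschitz in $L^1$. For $\zeta\in L^2$ and $M>0$, it follows that

$$
|\mathcal E(\zeta)|\le|\mathcal E(\zeta\mathbf 1_{|\zeta|\le M})|+C\|\zeta\mathbf 1_{|\zeta|>M}\|_1\le C\kappa^{-2}M^2+C\|\zeta\|_2^2/M .
$$

The choice $M=(\kappa\|\zeta\|_2)^{2/3}$ gives

$$
|\mathcal E(\zeta)|\le C\kappa^{-2/3}\|\zeta\|_2^{4/3}.
\tag{3.8}
$$

Thus $V(t,\cdot)$ is Fréchet differentiable everywhere, with gradient $P$.

Let $P'$ and $\mathcal E'$ be the gradient and the remainder at $(t',\xi')$. Compare the increments of $V(t,\cdot)$ and $V(t',\cdot)$ from $\xi'$ to $\xi'+\eta$. This yields

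$$
\langle P'-P,\eta\rangle\le|\mathcal E'(\eta)|+|\mathcal E(\xi'-\xi+\eta)|+|\mathcal E(\xi'-\xi)|+C|t-t'| .
$$

To obtain (3.2), use (3.1) and maximize over $\|\eta\|_p=\|\xi-\xi'\|_p+\kappa|t-t'|^{1/2}$. To obtain (3.3), use (3.8) and maximize over $\|\eta\|_2=\|\xi-\xi'\|_2+|t-t'|^{3/4}$.

Finally, the gradient of a continuously Fréchet differentiable law-invariant function has the form $\partial_\mu J^*(t,\mu)(\xi)$; see [6, Section 5.2]. ∎

By (3.4), $J(t,\cdot\,;h)$ is both semiconvex and semiconcave, so it has a gradient $P^h$ at $\xi$. This is the marginal value of the policy $h$. At a shock, policies with almost optimal rewards have very different marginal values. Steerability excludes this quantitatively.

**Corollary 3.5.** *Under Assumption 2.3, every policy satisfies*

$$
J^*(t,\mu)-J(t,\xi;h)\ge c\,\kappa^2\,\big\|P^h-\partial_\mu J^*(t,\mu)(\xi)\big\|_{p'}^2 .
$$

*Proof.* Combine $J(t,\xi+\eta;h)\le V(t,\xi+\eta)$ with (3.1) and (3.4). The left side of the claim is then at least $\langle P^h-P,\eta\rangle-C\kappa^{-2}\|\eta\|_p^2$. Maximize over $\eta$. ∎

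**Corollary 3.6.** *Consider the Gaussian exposures of Section 2.2, with $\sigma$ independent of the action. Then $V(t,\cdot)-\frac{\gamma}{2\kappa^2}\|\cdot\|_2^2$ is concave for every $t<T$.*

*Proof.* Fix $m\in L^2(\mathcal I;\mathbb R^k)$. On $[t,t+\delta]$, translate $\lambda_2$ by $m/\sqrt\delta$. The total entropy cost is $\gamma\|m\|_2^2/2$. The operator $\Sigma_h$ stays bounded, and the drift contributes $O(\sqrt\delta)$ in $L^1$ by (2.2). Letting $\delta\to0$ in (3.7) gives

$$
V(t,\xi)\ge\mathbb E\,V(t,\xi+G\,F_om)-\tfrac\gamma2\|m\|_2^2 ,
$$

where $G$ is a standard normal variable common to all agents. This holds for all $\xi$ and $m$.

Consequently, $f(s)=V(t,\xi+sF_om)-\frac\gamma2s^2\|m\|_2^2$ satisfies $\mathbb Ef(s+\epsilon G)\le f(s)$ for all $s$ and $\epsilon$. Hence $f''\le0$ in distributions. Every $\zeta\in L^2$ can be written as $F_om$ with $\|m\|_2\le\|\zeta\|_2/\kappa$, and the claim follows. ∎

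## 4 Martingale Condition and the Gibbs Feedback

In this section, $w$ is bounded, Assumption 2.3 holds, and constants may depend on $\kappa$. Theorem 3.1 allows us to define, at every $(t,\mu)$, the conditional density

$$
\pi^*(a_1|t,x,\mu,a_2)\propto\exp\Big\{\tfrac1\gamma\big(b(t,x,\mu,a)\cdot\partial_\mu J^*(t,\mu)(x)+r(t,x,\mu,a)\big)\Big\}
\tag{4.1}
$$

with respect to $\lambda_1$. It inherits continuity in the sense of (3.3).

Given a policy $h$ with state $X$, put

$$
P_s=\partial_\mu J^*(s,\mu_s)(X_s),\qquad \hat h_s(a)=\pi^*(a_1|s,X_s,\mu_s,a_2)\,\bar h_s(a_2).
$$

We write $\mathrm{KL}(h|\hat h)$ for the relative entropy of $h$ with respect to $\hat h$.

**Theorem 4.1.** *For every policy $h$, there is a $\mathbb G$-progressive process $q^0\ge-C$ such that, almost surely and for all $s\in[t,T]$,*

$$
J^*(s,\mu_s)+\int_t^s\big(\mathbb E^1r_{h_u}[X_u]-q^0_u\big)du=J^*(t,\mu)+\int_t^s\mathbb E^1\big[P_u^\top\sigma_{o,h_u}[X_u]\big]dB_u .
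\tag{4.2}
$$

*The process $q^\gamma=q^0-\gamma\,\mathbb E^1\mathrm{KL}(h)$ satisfies $q^\gamma\le-\gamma\,\mathbb E^1\mathrm{KL}(h|\hat h)$. In particular,*

$$
J^*(t,\mu)-J(t,\xi;h)=-\mathbb E\int_t^Tq_s^\gamma\,ds\ \ge\ \gamma\,\mathbb E\int_t^T\mathrm{KL}(h_s|\hat h_s)\,ds .
\tag{4.3}
$$

The left side of (4.2) is the martingale of [19, Section 3], with $q^0$ in the role of the unregularized optimal Iq-function along the flow. By (4.3), every optimal policy, from every initial distribution, draws $a_1$ from the same feedback (4.1).

*Proof.* Let $Z$ be the stochastic integrand in (4.2), and define the continuous process

$$
A_s=J^*(s,\mu_s)-J^*(t,\mu)+\int_t^s\mathbb E^1r_{h_u}[X_u]\,du-\int_t^sZ_u\,dB_u .
$$

We bound its increments from both sides. For $s'=s+\delta$, estimate (3.3) gives

$$
\mathbb E|P_{s'}-P_s|^2\le C\delta^{1/3}.
\tag{4.4}
$$

*Lower bound.* By Lemma 3.2 and the left inequality in (3.1),

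$$
V(s',X_{s'})-V(s,X_s)\ge-C\delta+\mathbb E^1\big[P_s\cdot(X_{s'}-X_s)\big]-C\,\mathbb E^1|X_{s'}-X_s|^2 .
$$

Integrals against $W$ have zero $\mathbb E^1$-mean. The middle term therefore equals $\int_s^{s'}\mathbb E^1[P_s^\top\sigma_{o,h_u}[X_u]]\,dB_u+O(\delta)$.

Sum this inequality over partitions of a fixed interval, with mesh tending to zero. By (4.4), the stochastic integrals converge to $\int Z\,dB$. The sums of squares converge in $L^1$ to the $\mathbb E^1$-mean of the quadratic variation of $X$, which is at most $C$ times the length of the interval. Thus $A_s+Cs$ is almost surely nondecreasing.

*Upper bound.* On $[s,s']$, let $\hat X$ solve (2.1) from $X_s$ under the process $\hat h$. The densities $h$ and $\hat h$ have the same $a_2$-marginal, so they give the same volatility coefficients. Gronwall's lemma yields $\mathbb E\sup|\hat X-X|^2\le C\delta^2$. Substituting this bound into the equation, we get

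$$
\hat X_{s'}-X_{s'}=\int_s^{s'}(b_{\hat h_u}-b_{h_u})[X_u]\,du+O_{L^2}(\delta^{3/2}).
$$

By the left inequality in (3.1) and by (4.4),

$$
V(s',\hat X_{s'})\ge V(s',X_{s'})+\int_s^{s'}\mathbb E^1\big[P_u\cdot(b_{\hat h_u}-b_{h_u})[X_u]\big]du-O_{L^1}(\delta^{7/6}).
$$

Taking logarithms in (4.1) gives the Gibbs identity

$$
P\cdot b_{\hat h}+r_{\hat h}-\gamma\mathrm{KL}(\hat h)=P\cdot b_h+r_h-\gamma\mathrm{KL}(h)+\gamma\mathrm{KL}(h|\hat h).
$$

Now freeze $B$ up to time $s$, and apply (3.7) to $\hat X$ on the enlarged label space. With the last two displays, this shows that

$$
\tilde A_s:=A_s-\gamma\int_t^s\mathbb E^1\big[\mathrm{KL}(h_u)-\mathrm{KL}(h_u|\hat h_u)\big]du
$$

satisfies $\mathbb E[\tilde A_{s'}-\tilde A_s|\mathcal G_s]\le O_{L^1}(\delta^{7/6})$. Summing over fine partitions, we find that $\tilde A$ is a supermartingale. It is continuous, and it has finite variation by the lower bound. Hence it is nonincreasing.

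The two bounds show that $A$ is absolutely continuous and that its density $q^0$ obeys the stated inequalities. This proves (4.2). Taking expectations at $s=T$ gives (4.3). ∎

## 5 Necessity of Steerability

From now on, $\chi$ is a smooth even convex function on $\mathbb R$ with $\chi(y)=|y|$ for $|y|\ge1$. It satisfies $|y|\le\chi(y)\le\max(|y|,1)$.

**Theorem 5.1.** *Let $b,\sigma,\sigma_o$ be bounded functions of the action alone, with $\operatorname{cov}_\lambda(b)\succ0$. Fix $T,\gamma>0$. Then $J^*(0,\cdot)$ is everywhere L-differentiable for all rewards satisfying Assumption 2.1 if and only if $\operatorname{cov}_\lambda(\sigma_o)\succ0$.*

*Proof.* Sufficiency is Theorem 3.1. Conversely, suppose that $e^\top\sigma_o$ is $\lambda$-a.e. constant for some unit vector $e$. Take $r=0$ and $g=\varphi(z(\mu))$, where $\varphi$ is chosen below and

$$
z(\mu)=\iint\sqrt{1+\big(e\cdot(x-x')\big)^2}\;\mu(dx)\mu(dx').
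$$

The common noise translates all the variables $e\cdot X$ by the same amount, and such a translation leaves $z$ unchanged. Freezing the path of $B$ in a policy, we see that

$$
V(0,\xi)=\sup_h\{\varphi(z^h)-k^h\},
$$

where the supremum is over policies that do not depend on $B$. For these policies, $z^h=z(\mu_T)$ and $k^h=\gamma\,\mathbb E\int_0^T\mathrm{KL}(h_s)ds\ge0$ are deterministic.

Let $\eta$ be a symmetric sign on $\mathcal I$, and start from $\xi_\rho=\rho\,\eta\,e$ with $\rho>0$. Uniformly in $h$, the function $z^h(\rho)$ is Lipschitz and equals $\rho+O(1)$. For $M>0$, set

$$
v_\pm(\rho)=\sup_h\{\pm Mz^h(\rho)-k^h\}.
$$

Since $\operatorname{cov}_\lambda(b)\succ0$, there are bounded densities $h^\pm$ with $\beta:=e\cdot(b_{h^+}-b_{h^-})>0$. Compare the time-independent policies $h^{\eta}$ and $h^{-\eta}$. Pairs of agents with equal signs contribute the same amount to $z$ under both policies. Pairs with opposite signs contribute $\rho\pm T\beta/2+o(1)$ as $\rho\to\infty$. We may therefore fix $M$ and $\rho_0$ so that $v_++v_-\ge4$ on $[\rho_0,\infty)$.

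The functions $v_\pm$ are Lipschitz, and $v_+-v_-=2M\rho+O(1)$. Hence there is $\rho_1>\rho_0$ at which both are differentiable with different derivatives. Put

$$
c_1=\tfrac12(v_+-v_-)(\rho_1),\qquad\varphi(z)=\chi(Mz-c_1).
$$

The functions $v_+-c_1$ and $v_-+c_1$ agree at $\rho_1$, where their common value is at least $2$. By the bounds on $\chi$, for $\rho$ near $\rho_1$,

$$
V(0,\xi_\rho)=\max\{v_+(\rho)-c_1,\ v_-(\rho)+c_1\}.
$$

This function is not differentiable at $\rho_1$. ∎

## 6 Examples

In both examples, $\gamma=1$ and the actions are vectors of signs, with $\lambda$ uniform. The relative entropy of a sign with mean $u$ is

$$
\mathsf k(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)\ge\tfrac12u^2 ,
$$

and its Legendre transform is $\log\cosh$. By superadditivity and Jensen's inequality, $\mathbb E^1\mathrm{KL}(h)$ is at least the sum of $\mathsf k$ over the population means of the signs. Equality holds for a product density shared by all agents.

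Maximizing the term (1.1) against the entropy leads to the Curie–Weiss free energy

$$
\Psi(K)=\max_{|m|\le1}\big\{\tfrac12Km^2-\mathsf k(m)\big\}.
$$

It vanishes for $K\le1$. For $K>1$, it is positive and has exactly two maximizers, of opposite signs.

### 6.1 A shock and its regularization

Let $d=n=1$, $T=3$, $\mathcal A_1=\mathcal A_2=\{\pm1\}$, and

$$
b=a_1,\qquad\sigma\ \text{constant},\qquad\sigma_o=\kappa a_2,\qquad r=0,\qquad g=\chi(\bar\mu).
$$

Assumption 2.1 holds uniformly in $\kappa\in[0,1]$. For $\kappa>0$, Assumption 2.3 holds with this $\kappa$ and $p=\infty$. We have $J^*(t,\mu)=v^\kappa(t,\bar\mu)$, where

$$
v^\kappa(t,y)=\sup_{|u|,|m|\le1}\mathbb E\Big[\chi(y_T)-\int_t^T\big(\mathsf k(u_s)+\mathsf k(m_s)\big)ds\Big],\qquad dy_s=u_s\,ds+\kappa m_s\,dB_s,\quad y_t=y .
$$

**Proposition 6.1.** *(i) The function $v^0(0,\cdot)$ is not differentiable at $0$.*

*(ii) For $\kappa>0$, the Lipschitz constant of $\partial_yv^\kappa(0,\cdot)$ is at least $\kappa^{-2}$.*

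*(iii) If $\kappa>0$ and $\kappa^2\chi''\le1$, then $v^\kappa\notin C^{1,2}([0,T)\times\mathbb R)$.*

*Proof.* Put $u_0=\tanh1$, $c_2=\log\cosh1$ and $\ell(t,y)=|y|+c_2(T-t)$. The controls $u=\pm u_0$, $m=0$ give $v^\kappa\ge\ell$. For $\kappa=0$, the reward from $(0,y)$ is pathwise at most $\max(\ell(0,y),1)$. Since $3c_2>1$, we get $v^0(0,\cdot)=\ell(0,\cdot)$, which proves (i).

For $\kappa>0$, let $\rho^2=\mathbb E\int_0^Tm_s^2ds$. The noise increases the expected terminal reward by at most $\kappa\rho$ and costs at least $\rho^2/2$. Thus

$$
\ell(0,\cdot)\le v^\kappa(0,\cdot)\le\ell(0,\cdot)+\kappa^2/2 .
$$

The second difference of $v^\kappa(0,\cdot)$ at $0$ with step $\kappa^2$ is therefore at least $\kappa^2$. This proves (ii).

For (iii), write $v=v^\kappa$. Itô's formula applied to $\chi$ gives $v\le\chi+c_2(T-t)$, so $v=\ell$ for $|y|\ge1$. Since $v(0,\cdot)$ is differentiable and lies above $\ell(0,\cdot)$, we have $v(0,0)>\ell(0,0)$.

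Let $(t_0,y_0)$ maximize $y-u_0t/2$ over the closure of $D=\{(t,y):y>0,\ v>\ell\}$. The maximum is positive, so $y_0>0$ and $t_0\le2/u_0<T$. Moreover, $v=\ell$ to the right of the line $y=y_0+u_0(t-t_0)/2$.

Suppose that $v\in C^{1,2}$. A smooth value function solves its HJB equation [11], so

$$
\partial_tv+\log\cosh(\partial_yv)+\Psi(\kappa^2\partial_y^2v)=0 .
$$

At $(t_0,y_0)$ we have $\partial_yv=1$ and $\partial_y^2v=0$. The last term thus vanishes in a neighborhood of this point. There, $U=v-\ell$ solves $\partial_tU+\beta\,\partial_yU=0$, with $\beta$ continuous and $\beta(t_0,y_0)=u_0$.

The function $U$ is constant along solutions of $\dot y=\beta(t,y)$. Any such curve starting sufficiently close to $(t_0,y_0)$ reaches the right of the line before leaving the neighborhood. Hence $U=0$ near $(t_0,y_0)$, which contradicts $(t_0,y_0)\in\overline D$. ∎

The example also shows how the regularization takes place. Policies with zero mean exposure earn at most $v^0(0,0)$, which is strictly less than $v^\kappa(0,0)$. Near the shock, the planner gains by aligning the agents with the common noise and letting the noise decide between the two competing strategies.

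### 6.2 A model with two maximizers of the Iq-function

Let $d=4$, $n=2$ and $\sigma=0$. Let $\mathcal A_1$ be a point, and write $a_2=(\alpha,\alpha')\in\{\pm1\}\times\{\pm1\}^4$. Put $y=(\bar\mu^1,\bar\mu^2)$ and $z=\bar\mu^3$. Denote by $\pm m_0$ the maximizers in $\Psi(2)$.

Choose smooth compactly supported functions $Y:\mathbb R^2\to\mathbb R^2$ and $\Phi:\mathbb R^2\to\mathbb R$ such that $Y=y/|y|$ and $\Phi=|y|^2$ near the unit circle. Fix $\kappa>0$ with $\kappa^2\|D^2\Phi\|_\infty\le1/2$, and define

$$
b=\big(-\tfrac12m_0^2\,Y(y),\ \alpha,\ 0\big),\qquad\sigma_oe_1=\alpha\,\big(Y(y)^\perp,0,0\big),\qquad\sigma_oe_2=\kappa\alpha' .
$$

Assumption 2.3 holds with $p=\infty$. The function $K=(Y^\perp)^\top D^2\Phi\,Y^\perp$ equals $2$ near the circle. By a cutoff, we can choose a smooth function $r_0(y)$, constant outside a compact set, such that

$$
r_0\le\tfrac12m_0^2\,Y\cdot D\Phi-\Psi(K),\qquad\text{with equality on the unit circle.}
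$$

**Proposition 6.2.** *(i) Let $r=r_0(y)-\tanh(z^2)$ and $g=\Phi(y)$. If $|y_0|=1$ and $z_0=0$, then no policy is optimal from time $0$.*

*(ii) Let $r=r_0(y)-\tanh\big((z^2-m_0^2t^2)^2\big)$ and $g=\Phi(y)+\tanh(z)\psi(x^4)$, where $x^4$ is the fourth coordinate and $\psi(s)=se^{-s^2/2}$. Then the gradient of $V(0,\cdot)$ is not Lipschitz on $L^2$.*

*Proof.* Let $m_s$ and $m'_s$ be the population means of $\alpha$ and $\alpha'$. Then $dz=m\,ds+\kappa m'_3\,dB^2$. For $|y_0|=1$, Itô's formula gives

$$
\mathbb E\Big[\Phi(y_T)+\int_0^T\big(r_0(y_s)-\mathrm{KL}(h_s)\big)ds\Big]\le1-\mathbb E\int_0^T\Big(\Delta(y_s,m_s)+\tfrac14|m'_s|^2\Big)ds,
\tag{6.1}
$$

where $\Delta(y,m)=\Psi(K(y))-\frac12K(y)m^2+\mathsf k(m)\ge0$. Consider a common product density with $m'=0$ and a deterministic $m$ taking the values $\pm m_0$. Under such a policy, $y$ stays on the circle and both sides of (6.1) equal $1$.

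(i) Alternating rapidly between $m_0$ and $-m_0$ makes $z$ uniformly small. Thus the value is $1$. An optimal policy would need $m'=0$, $z\equiv0$ and $\Delta(y,m)=0$ almost everywhere. The first two conditions force $m=0$. But $y$ stays near the circle for small times, and there $\Delta(y,0)=\Psi(2)>0$. This is a contradiction.

(ii) Let $\xi^{\epsilon,x}$ equal $(1,0,0,x)$ on a set $\mathcal O$ of labels of measure $\epsilon$, and $(1,0,0,1/\epsilon)$ elsewhere. Under any policy, Lévy's theorem shows that $X^4_s-X^4_0=\kappa\tilde B_s$, where $\tilde B$ is a Brownian motion in the full filtration. The labels outside $\mathcal O$ therefore contribute $o(\epsilon)$ to the term containing $\psi$.

Put $\psi_s(x)=\mathbb E\psi(x+\kappa\tilde B_s)$. This function is odd, and $\psi_T'(0)>0$. The policies $m\equiv\pm m_0$ give

$$
V(0,\xi^{\epsilon,x})\ge1+\epsilon\tanh(m_0T)\,|\psi_T(x)|-o(\epsilon).
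\tag{6.2}
$$

Now take an $\epsilon^2$-optimal policy from $\xi^{\epsilon,0}$. By (6.1) and (6.2),

$$
\mathbb E\int_0^T\Big(\tanh\big((z_s^2-m_0^2s^2)^2\big)+|m'_s|^2\Big)ds=O(\epsilon).
$$

So $z$ is the sum of a $1$-Lipschitz process and a martingale that tends to zero uniformly in probability. Its laws are tight as $\epsilon\to0$, and every limit is carried by the two paths $s\mapsto\pm m_0s$. For each fixed $\delta\in(0,T)$, it follows that $\tanh(z_T)-\tanh(Tz_\delta/\delta)\to0$ in probability. The same holds conditionally on $\mathcal O$, because $z$ is independent of the label.

Conditioning at time $\delta$, we obtain

$$
\mathbb E\big[\mathbf 1_{\mathcal O}\tanh(z_T)\psi(X^4_T)\big]\le\epsilon\,\mathbb E\big|\psi_{T-\delta}(\kappa\tilde B_\delta)\big|+o(\epsilon)\le C\epsilon\sqrt\delta+o(\epsilon).
$$

As $\delta$ is arbitrary, (6.1) yields $V(0,\xi^{\epsilon,0})\le1+o(\epsilon)$. Together with (6.2), this gives, for $0<x\le1$,

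$$
\liminf_{\epsilon\to0}\frac{V(0,\xi^{\epsilon,x})+V(0,\xi^{\epsilon,-x})-2V(0,\xi^{\epsilon,0})}{\|\xi^{\epsilon,x}-\xi^{\epsilon,0}\|_2^2}\ge\frac cx .
$$

Letting $x\to0$ proves (ii). ∎

We close with what these results mean for the framework of [18, 19] when concavity is dropped. With steerable noise, the first derivative of $J^*$ exists everywhere, and for bounded coefficients so do the martingale condition and the Gibbs rule for the drift. A continuous second derivative and an optimal policy may both fail to exist. We do not know whether the exponent $1/3$ in (3.3) is optimal for bounded actions, and we make no claim about the convergence of the learning algorithms themselves.
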